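\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\bR{\mathbb R}
\newcommand\bE{\mathbb E}
\newcommand\cI{\mathcal I}
\newcommand\cN{\mathcal N}
\newcommand\rmI{\mathrm I}
\newcommand\rmd{\mathrm d}
\newcommand\Dld{\mathrm D_{\ell d}}
\newcommand\Iseq{\cI_r^{\mathrm{seq}}}
\newcommand\Ieig{\cI_r^{\mathrm{eig}}}
\newcommand\fro[1]{\|#1\|_{\mathrm{Fro}}}
\DeclareMathOperator\tr{trace}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}

\title{Near-optimal projection of observations\\
for log-concave priors and sequential strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduction of the observations of a linear Bayesian model to $r$ linear
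functionals is studied for non-Gaussian priors. In the Gaussian case, Giraldi,
Le Ma\^itre, Hoteit and Knio showed that the best fixed projection is spanned
by generalized eigenvectors and retains the mutual information
$\frac12\sum_{i\le r}\log(1+\nu_i)$, where the eigenvalues $\nu_i$ are
signal-to-noise ratios. It is proved here that the same eigenvectors are
optimal up to universal constants for every log-concave prior, even among
sequential strategies, which choose each functional after reading the previous
ones. The eigenvectors retain at least $\frac12\sum_{i\le r}\log(1+\kappa\nu_i)$,
where $\kappa>0$ is the entropic slicing constant, and no sequential strategy
retains more than $\frac12\sum_{i\le r}\log(1+7.5\,\nu_i)$. The upper bound
rests on a third-moment inequality whose right-hand side telescopes along the
sequence of posterior distributions. A lower bound on the lost information and
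an extension to log-concave noise are also obtained. Examples show that neither
constant can be replaced by one, and that the upper bound fails for general
priors.
\end{abstract}

\section{Introduction}

We study the inference of a parameter $X\in\bR^q$ from observations
$Y=BX+E\in\bR^n$ of which only $r$ linear functionals may be kept. The
functionals are selected through the problem
\begin{equation}\label{eq:problem}
  \Iseq=\sup\ \cI(W,X),\qquad W_k=v_k^TY,\quad k=1,\dots,r,
\end{equation}
where $\cI$ is the mutual information and $v_k$ may depend on
$W_1,\dots,W_{k-1}$. Constant vectors $v_k$ give a fixed projection $W=V^TY$.

Giraldi et al.~\cite{Giraldi} solved the problem for fixed projections and
independent Gaussian $X$ and $E$. Their main theorem states that
\begin{equation}\label{eq:giraldi}
  \max_{V}\ \cI(V^TY,X)=\frac12\sum_{i=1}^r\log\lambda_i,
  \qquad C_Yv=\lambda C_Ev,
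\end{equation}
where $C_Y$ and $C_E$ are the covariances of $Y$ and $E$, and that the dominant
eigenvectors attain the maximum. A Gaussian posterior covariance does not depend
on the observed values, so sequential strategies gain nothing in this case;
see~\cite{WW} for the classical result of this kind. For other priors the
eigenvectors need not be optimal, even among fixed projections~\cite{Chang}.

For non-Gaussian models, Baptista et al.~\cite{BMZ} minimize an upper bound on
the lost information, and obtain
\[
  \cI(Y,X)-\cI(W,X)\le \overline C^{\,2}\sum_{i>r}\lambda_i(H_Y),
\]
where $H_Y$ is built from derivatives of the log-likelihood and $\overline C$ is
a logarithmic Sobolev constant of the joint law. This constant is infinite for
a Laplace prior. Chen et al.~\cite{Chen} bound the same loss by an $L^2$ error on
the forward model, and Bouillon and Dunbar~\cite{BD} minimize upper bounds that
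depend on the data. These methods also apply to nonlinear models, but they do
not give a constant-factor comparison with the best projection, and they do not
treat sequential strategies.

A second group of methods selects the measurements one at a time from the
current posterior, for instance with Laplace priors~\cite{Seeger} or Gaussian
mixtures~\cite{Carson}. The benefit of doing so has mostly been analyzed for
sparse signals, where it is large for some recovery problems~\cite{IPW} and
small for others~\cite{ACD}. We are not aware of a dimension-free bound on this
benefit for general log-concave priors.

Our tools come from convex geometry. Bobkov and Madiman~\cite{BM} expressed the
slicing problem as a comparison between log-concave and Gaussian entropies, and
such comparisons were applied to channel capacities in~\cite{MK}. The slicing
problem was solved by Klartag and Lehec~\cite{KL25}. Their later
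note~\cite{KL26} bounds the expected log-determinant of the covariance along
Eldan's stochastic localization~\cite{Eldan} by means of third moments. We borrow
this idea, together with Letwin's variance bound for quadratic
forms~\cite{Letwin}.

The first contribution of this work is an extension of~\eqref{eq:giraldi}, up to
universal constants, to all log-concave priors and all sequential strategies
(Theorem~\ref{th:main}). The class includes Laplace and total variation priors
and uniform priors on convex bodies. The lower bound is a short consequence of
the slicing theorem. The difficulty lies in the upper bound: a posterior
variance can exceed the prior variance, and a sequential strategy can look for
the directions where it does. The second contribution is a lower bound on the
information lost by any strategy (Theorem~\ref{th:loss}). The third removes the
Gaussian assumption on the noise as well (Theorem~\ref{th:noise}).

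Section~\ref{sec:model} describes the model and its posterior distributions.
The optimality results are stated in Section~\ref{sec:opt}, and
Section~\ref{sec:examples} tests them on two hierarchical priors. Conclusions are
drawn in Section~\ref{sec:conclusions}, and the longer proofs are collected in
the appendices.

\section{Linear log-concave model}\label{sec:model}

\subsection{Models}

Let
\[
  Y=BX+E,\qquad B\in\bR^{n\times q},
\]
where $X$ has a log-concave density $f_X$ with covariance $C_X$. The noise $E$ is
independent of $X$, has an invertible covariance $C_E$, and is Gaussian except in
Section~\ref{sub:noise}. Let $\nu_1\ge\dots\ge\nu_n\ge0$ be the eigenvalues of
\begin{equation}\label{eq:eig}
  BC_XB^Tv=\nu\,C_Ev,
\end{equation}
so that $\lambda_i=1+\nu_i$, and set $\nu_i=0$ for $i>n$. We write $W^\star_r$
for the projection of $Y$ on $r$ dominant eigenvectors, and
\[
  \Ieig=\cI(W^\star_r,X),\qquad
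  \Lambda_r(c)=\frac12\sum_{i=1}^r\log(1+c\,\nu_i).
\]
Logarithms are natural, and $H$ denotes the differential entropy.

A \emph{strategy} of length $r\le n$ is a sequence of Borel maps
$v_k:\bR^{k-1}\to\bR^n$. Its output $W$ is defined by
$W_k=v_k(W_1,\dots,W_{k-1})^TY$. Randomized strategies are covered by
conditioning on their seed.

Two normalizations are used from now on. First, after affine changes of
variables, $X$ and $E$ are centered with identity covariances, and the $\nu_i$
are the eigenvalues of $BB^T$. Second, the random matrix $V=(v_1,\dots,v_r)$ has
orthonormal columns. Indeed, the Gram--Schmidt process can be run along the
strategy, with an arbitrary new direction whenever $v_k$ is redundant, and the
original output is a function of the new one.

We use two results on a centered vector $Z$ of any dimension with log-concave
density and covariance $C_Z$. The first is the theorem of Letwin~\cite{Letwin},
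of which the sharp thin-shell inequality~\cite{CK} is a special case: for every
symmetric matrix $M$,
\begin{equation}\label{eq:letwin}
  \Var(Z^TMZ)\le 8\tr\big((MC_Z)^2\big).
\end{equation}
The Kannan--Lov\'asz--Simonovits theorem~\cite{BKL} also gives~\eqref{eq:letwin},
with another universal constant, and using it would change only the numbers
below. The second result is the slicing theorem~\cite{KL25} in its entropic
form~\cite{BM}: there is a universal $\kappa\in(0,1]$ such that
\begin{equation}\label{eq:slicing}
  H(Z)\ge\tfrac12\log\det(2\pi e\kappa\,C_Z).
\end{equation}
We let $\kappa$ be the largest such constant. The preprint~\cite{OpenAI} gives
$\kappa=e/(2\pi)$. This value is used in numerical comments only, and in no proof.

\subsection{Posterior distributions}

Given a positive semidefinite matrix $T$, a density $f$ is called
\emph{$T$-log-concave} if $f(x)\exp(x^TTx/2)$ is log-concave. By the Pr\'ekopa
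and Brascamp--Lieb inequalities~\cite{BL}, its covariance $C$ then satisfies
\begin{equation}\label{eq:BL}
  T^{1/2}CT^{1/2}\preceq\rmI .
\end{equation}
For a strategy, we set
\[
  u_k=B^Tv_k,\qquad T_k=\sum_{j\le k}u_ju_j^T,
\]
and we complete $V$ into an orthogonal matrix $(V,V_\perp)$ that is a Borel
function of $W$.

\begin{proposition}\label{prop:posterior}
The vector $(V,V_\perp)^TE$ is standard Gaussian and independent of $X$. The
distribution $P(X\mid W_1,\dots,W_k)$ has a density proportional to
\[
  f_X(x)\exp\Big(-\frac12\sum_{j\le k}(W_j-u_j^Tx)^2\Big),
\]
which is $T_k$-log-concave. The matrix $T_r$ has rank at most $r$, and its $i$-th
largest eigenvalue is at most $\nu_i$.
\end{proposition}
\begin{proof}
Condition on $X$. Each column of $(V,V_\perp)$ is orthogonal to the previous
columns and is determined by the coordinates of $E$ along them. By induction and
rotation invariance, the next coordinate of $E$ is conditionally standard
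Gaussian. The density follows from Bayes' formula. The nonzero eigenvalues of
$T_r$ are those of $V^TBB^TV$, to which Cauchy's interlacing theorem applies.
\end{proof}

Let $m_k$ and $C_k$ be the mean and the covariance of this posterior. The
dependence of $C_k$ on the data is governed by third moments, which we bound as
follows.

\begin{lemma}\label{lem:third}
Let $Z\in\bR^q$ be centered, with a $T$-log-concave density and covariance $C$.
For $u\in\bR^q$, let $R_u=\bE\big((u^TZ)ZZ^T\big)$. Then
\[
  \fro{C^{-1/2}R_uC^{-1/2}}^2\le 8\,u^T(C-CTC)u .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:third}. \end{proof}

The case $T=0$ is in~\cite{Letwin}. With the term $-CTC$, the right-hand side is
eight times the drift of $\tr(TC)$ during a measurement in the direction $u$. It
therefore telescopes, whatever the strategy. To state the outcome we use, as
in~\cite{Giraldi}, the log det divergence
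\[
  \Dld(C,C')=\tr(CC'^{-1})-\log\det(CC'^{-1})-q\ \ge 0 .
\]

\begin{proposition}\label{prop:budget}
For any strategy, let $p=\bE\tr(T_rC_r)$. Then
\[
  \bE\|m_r\|^2+\bE\,\Dld(C_r,\rmI)\le 2\,\cI(W,X)+4p
  \quad\text{and}\quad p\le\min\{2\,\cI(W,X),\,r\}.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:budget}. \end{proof}

\section{Optimality of the reduced basis}\label{sec:opt}

\subsection{Mutual information maximization}

Let
\[
  K=5^{5/4}<7.5,\qquad L(c)=\bE\log\det(\rmI+c\,T_r).
\]
With a Gaussian prior, $2\,\cI(W,X)=L(1)$ and $C_r=(\rmI+T_r)^{-1}$. The next
proposition limits the departure from these two identities.

\begin{proposition}\label{prop:upper}
Every strategy of length $r$ satisfies
\begin{align}
  2\,\cI(W,X)&\le L(K),\label{eq:upper}\\
  \bE\,\Dld\big(C_r,(\rmI+T_r)^{-1}\big)&\le 2\,\cI(W,X)-L(1)+5r.\label{eq:cov}
\end{align}
\end{proposition}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

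Fixed projections admit a lower bound of the same form.

\begin{proposition}\label{prop:lower}
Let $Z$ be log-concave, possibly supported on a subspace, with covariance $C_Z$.
Let $G$ be independent of $Z$ and log-concave with identity covariance. Then
$2\,\cI(Z+G,Z)\ge\log\det(\rmI+\kappa C_Z)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Together they determine the value of Problem~\eqref{eq:problem} up to constants.

\begin{theorem}\label{th:main}
For every log-concave prior, every matrix $B$, every Gaussian noise and every
$r\le n$,
\begin{equation}\label{eq:main}
  \frac12\sum_{i=1}^r\log(1+\kappa\nu_i)\ \le\ \Ieig\ \le\ \Iseq\ \le\
  \frac12\sum_{i=1}^r\log(1+K\nu_i).
\end{equation}
Consequently,
\[
  \Ieig\ge\frac{\kappa}{K}\,\Iseq
  \qquad\text{and}\qquad
  \Ieig\ge\Iseq-\frac r2\log\frac K\kappa .
\]
\end{theorem}
\begin{proof}
If $V$ consists of dominant eigenvectors, then $V^TBX$ has covariance
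$\mathrm{diag}(\nu_1,\dots,\nu_r)$, and Proposition~\ref{prop:lower} gives the
first inequality. The last one follows from~\eqref{eq:upper}, since
$L(K)\le2\Lambda_r(K)$ by Proposition~\ref{prop:posterior}. For the consequences,
note that $\log(1+\rho t)$ is at most $\rho\log(1+t)$ and at most
$\log\rho+\log(1+t)$ when $\rho\ge1$ and $t\ge0$.
\end{proof}

With $\kappa=e/(2\pi)$ we have $K/\kappa<17.3$. The eigenvectors thus fall short
of the best sequential strategy by less than $1.43$ nat per projection, at every
noise level and in every dimension. By~\eqref{eq:main}, they also match that
strategy if their noise variance is divided by $K/\kappa$.

If the competitors are fixed projections, $K$ can be replaced by $1$, because
Gaussian laws maximize the entropy for a given covariance. The shortfall is then
less than $0.42$ nat per projection. The constant $\kappa$ in~\eqref{eq:main} is
optimal: for $r=n=q$ and $B=\sqrt s\,\rmI$, the first inequality
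becomes~\eqref{eq:slicing} as $s\to\infty$.

The additive bound shows that $\Ieig/\Iseq\to1$ when the information per
projection is large. The same is true for weak signals, uniformly in $r$, $n$
and $q$, even when the total information is large.

\begin{corollary}\label{cor:weak}
If $\nu_1<1/5$, then $\Ieig\ge(1-2\sqrt{5\nu_1})\,\Iseq$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:weak}. \end{proof}

\begin{remark}
The proof of~\eqref{eq:upper} uses only that $W_k-u_k^TX$ are independent
standard Gaussian variables, independent of $X$, and that $u_k$ is a bounded
function of the past. It therefore covers repeated measurements and the
selection of sensors from a finite list. In these problems, a fixed design
maximizing $\log\det(\rmI+KT_r)$ satisfies the last two inequalities of
Theorem~\ref{th:main} against all sequential designs.
\end{remark}

\subsection{Expected Kullback--Leibler divergence minimization}

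Since $W$ is a function of $Y$, the expected error on the posterior is the lost
information,
\[
  \Delta(W)=\bE\,\mathrm D_{\mathrm{KL}}\big(P(X\mid Y)\,\|\,P(X\mid W)\big)
  =\cI(Y,X)-\cI(W,X).
\]
This difference can be much smaller than the gap in~\eqref{eq:main}, so it needs
a separate estimate.

\begin{theorem}\label{th:loss}
Let $0<\beta<1$, and let $j\le n$ be an integer with
$j\ge r+7.1\,r/(\beta-1-\log\beta)$. Every strategy of length $r$ satisfies
\[
  \Delta(W)\ge\frac12\sum_{i>j}\log(1+\kappa\beta\nu_i),
  \qquad\text{whereas}\qquad
  \Delta(W_j^\star)\le\frac12\sum_{i>j}\log(1+\nu_i).
\]
In particular, if $8r\le n$, then
$\Delta(W^\star_{8r})\le e^2\kappa^{-1}\Delta(W)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:loss}. \end{proof}

The tail of the spectrum, which is the a priori estimate of~\cite{Giraldi} in the
Gaussian case, therefore gives both a sufficient and a necessary number of
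projections for a prescribed accuracy. Numerically, $e^2/\kappa<17.1$.

\subsection{Log-concave noise}\label{sub:noise}

The additive form of Theorem~\ref{th:main} needs no Gaussian assumption at all.

\begin{theorem}\label{th:noise}
Let $X$ and $E$ be independent with log-concave densities. Then
\[
  \Lambda_r(\kappa)\le\Ieig\le\Iseq\le\Lambda_r(1)+\frac r2(5+\log K),
\]
and hence $\Iseq-\Ieig\le\frac r2\big(5+\log(K/\kappa)\big)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:noise}. \end{proof}

With $\kappa=e/(2\pi)$, the shortfall is below four nats per projection.

\section{Application to hierarchical priors}\label{sec:examples}

\subsection{Inference problems}

In both examples, one coordinate of $X$ indicates which of the other coordinates
have a large variance. The noise is standard Gaussian.

In the first example, $(t,x,x')\in(-1,1)\times\bR^d\times\bR^d$ has a density
proportional to
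\begin{equation}\label{eq:ex1}
  \exp\Big(-\frac{\|x\|^2}{2(1+t)}-\frac{\|x'\|^2}{2(1-t)}\Big),
\end{equation}
which is log-concave. The parameter $X$ consists of $b$ independent copies of
$(\sqrt{d+3}\,t,x,x')$, and $Y=\sqrt\nu\,X+E$.

In the second example, $J$ is uniform on $\{1,\dots,d\}$ with $d\ge2$, and $g$ is
an independent standard Gaussian vector in $\bR^d$. We set
\begin{equation}\label{eq:ex2}
  X=(2J,\ g\mathbf 1_{J=1},\dots,g\mathbf 1_{J=d}),\qquad Y=X+E .
\end{equation}
This prior is not log-concave.

\subsection{Results}

\begin{proposition}\label{prop:examples}
In the first example there exist $d$ and $\nu$ such that, for all $b\ge1$ and
$r=b(d+1)$,
\[
  \Iseq\ge\Lambda_r(1)+\frac r{d+1}.
\]
In the second example, for $r=d+1$,
\[
  \Lambda_r(1)\le\log d+\frac12
  \qquad\text{and}\qquad \Iseq\ge\frac d3\log2 .
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:examples}. \end{proof}

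\subsection{Summary}

Every fixed projection retains at most $\Lambda_r(1)$. By the first example, a
sequential strategy can beat all of them by an amount proportional to $r$. Thus
$K$ cannot be replaced by $1$, and the additive bound of Theorem~\ref{th:main}
has the right order. By the second example, no universal $K$ exists for general
priors.

\section{Conclusions and perspectives}\label{sec:conclusions}

\subsection{Conclusions}

The eigenvalue problem~\eqref{eq:eig} involves second moments only and is solved
before any data are seen. For log-concave priors, its dominant eigenvectors are
nevertheless within universal constants of every strategy, including those that
know the whole prior and recompute the posterior after each measurement. With
Gaussian noise, the eigenvalues bound the retained information and the lost
information from both sides.

\subsection{Perspectives}

The best value of $K$ remains unknown; we have only placed it in $(1,5^{5/4}]$.
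The oversampling in Theorem~\ref{th:loss} has not been optimized. The results
apply to a nonlinear model $Y=A(X)+E$ when $A(X)$ is log-concave, by taking
$A(X)$ as the parameter on its affine hull. Other nonlinear models, including the
log-normal model of~\cite{Giraldi}, are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:third}}\label{app:third}

We apply~\eqref{eq:letwin} to many copies of $Z$, coupled by an interaction of
Curie--Weiss type~\cite{EN}. Replacing $Z$, $u$ and $T$ by $C^{-1/2}Z$,
$C^{1/2}u$ and $C^{1/2}TC^{1/2}$, we may assume that $C=\rmI$. Then
$T\preceq\rmI$ by~\eqref{eq:BL}. Every exponential tilt of $Z$ is
$T$-log-concave, so~\eqref{eq:BL} bounds the Hessian of the logarithmic Laplace
transform and gives
\begin{equation}\label{eq:subg}
  \bE\exp(w^TT^{1/2}Z)\le\exp(\|w\|^2/2),\qquad w\in\bR^q.
\end{equation}

Fix $\theta\in(0,1)$ and a symmetric matrix $M$, and let
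$h=\bE\big((Z^TMZ)Z\big)$. For independent copies $Z_1,\dots,Z_N$ of $Z$, set
\[
  S_N=\frac1{\sqrt N}\sum_{i}Z_i,\qquad
  Q_N=\frac1{\sqrt N}\sum_{i}(Z_i^TMZ_i-\tr M).
\]
Let $\mu_N$ be the law of $(Z_1,\dots,Z_N)$ reweighted by
$\omega_N=\exp(\theta S_N^TTS_N/2)$ and normalized. The quadratic form
$\sum_iZ_i^TTZ_i-\theta S_N^TTS_N$ is nonnegative by the Cauchy--Schwarz
inequality. Hence $\mu_N$ is log-concave.

\emph{Limit of the moments.} The vector $S_N$ also satisfies~\eqref{eq:subg}.
Integrating this inequality over a Gaussian $w$ gives
$\bE\,\omega_N^a\le(1-a\theta)^{-q/2}$ for $1\le a<1/\theta$. All moments of
$Z_1$, $Z_2$, $S_N$ and $Q_N$ are bounded in $N$. By H\"older's inequality, the
product of $\omega_N$ with any polynomial in these variables is uniformly
integrable.

By the central limit theorem, $(Z_1,Z_2,S_N,Q_N)$ converges in law to
$(Z_1,Z_2,S,Q)$, where $(S,Q)$ is centered Gaussian and independent of
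$(Z_1,Z_2)$. Here $S\sim\cN(0,\rmI)$, and $Q-h^TS$ is independent of $S$.
Reweighting the limit by $\exp(\theta S^TTS/2)$ turns the law of $S$ into
$\cN(0,(\rmI-\theta T)^{-1})$ and leaves the independent variables unchanged.
Under $\mu_N$, we therefore have
\begin{gather*}
  \bE S_N\to0,\qquad \Cov(S_N)\to(\rmI-\theta T)^{-1},\qquad
  D_N:=\tfrac12\Cov(Z_1-Z_2)\to\rmI,\\
  \lim_N\Var(Q_N)\ge h^T(\rmI-\theta T)^{-1}h .
\end{gather*}

\emph{Use of the variance bound.} All moments are now taken under $\mu_N$. By
exchangeability, the $Z_i$ have the common mean $z_N=N^{-1/2}\bE S_N\to0$, and
the covariance of $\mu_N$ is
\[
  (\rmI_N-\Pi)\otimes D_N+\Pi\otimes\Cov(S_N),
\]
where $\Pi$ is the orthogonal projector on the constant vectors of $\bR^N$. The
form $N^{-1/2}\sum_i(Z_i-z_N)^TM(Z_i-z_N)$ equals $Q_N-2z_N^TMS_N$ up to an
additive constant. Thus~\eqref{eq:letwin} gives
\[
  \Var(Q_N-2z_N^TMS_N)\le\frac8N\Big((N-1)\tr\big((MD_N)^2\big)
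  +\tr\big((M\Cov(S_N))^2\big)\Big).
\]
Letting $N\to\infty$ yields $h^T(\rmI-\theta T)^{-1}h\le8\fro M^2$. By the
Cauchy--Schwarz inequality,
\[
  \big(\tr(MR_u)\big)^2=(u^Th)^2\le8\fro M^2\;u^T(\rmI-\theta T)u .
\]
It remains to take $M=R_u$ and let $\theta\to1$.

\section{Proof of Proposition~\ref{prop:budget}}\label{app:budget}

Fix $k$, condition on $W_1,\dots,W_{k-1}$, and write $u=u_k$. We realize $W_k$ as
the value at time $1$ of the process $y_t=t\,u^TX+b_t$, where $b$ is an
independent Brownian motion. The law of $X$ given $(y_s)_{s\le t}$ is the current
posterior reweighted by $\exp(y_tu^Tx-t(u^Tx)^2/2)$. It is $T(t)$-log-concave,
with $T(t)=T_{k-1}+t\,uu^T$.

Let $C(t)$ be the covariance of this law, and let $R(t)$ be its centered
third-moment matrix in the direction $u$. The equation of stochastic
localization~\cite{Eldan} reads
\[
  \rmd C=R\,\rmd\tilde b_t-Cuu^TC\,\rmd t,
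\]
where $\tilde b$ is the innovation Brownian motion. With
$\tilde R=C^{-1/2}RC^{-1/2}$, It\^o's formula gives
\begin{align*}
  \rmd\log\det C&=\tr(\tilde R)\,\rmd\tilde b_t
     -\Big(u^TCu+\tfrac12\fro{\tilde R}^2\Big)\rmd t,\\
  \rmd\tr(TC)&=\tr(TR)\,\rmd\tilde b_t+u^T(C-CTC)u\,\rmd t .
\end{align*}
By Lemma~\ref{lem:third} and~\eqref{eq:BL}, the squares of both stochastic
integrands are at most $8q\,u^TCu$. Since $\bE\,C(t)\preceq C(0)$, the stochastic
integrals are martingales and the drifts are integrable.

By Lemma~\ref{lem:third}, the drift of $\log\det C+4\tr(TC)$ is at least
$-u^TCu$. The drift of $\tr(TC)$ is at most $u^TCu$. Moreover, the relation
between information and mean-square error~\cite{GSV} states that
$\int_0^1\bE(u^TC(t)u)\,\rmd t$ is twice the mutual information between $W_k$ and
$X$ under the present conditioning.

We now integrate in $t$, average over the past and sum over $k$. All terms are
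integrable because $\|u_k\|^2\le\nu_1$. Since $C_0=\rmI$ and $T_0=0$, the chain
rule gives
\[
  -\bE\log\det C_r\le2\,\cI(W,X)+4p,\qquad p\le2\,\cI(W,X).
\]
The law of total variance gives $\bE\|m_r\|^2+\bE\tr C_r=q$. Hence
\[
  -\bE\log\det C_r=\bE\|m_r\|^2+\bE\,\Dld(C_r,\rmI).
\]
Finally, $\tr(T_rC_r)\le\operatorname{rank}T_r\le r$ by~\eqref{eq:BL}.

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Write $\cI=\cI(W,X)$ and $U=(u_1,\dots,u_r)$, so that $T_r=UU^T$. We compare the
law of $W$ with its law under a Gaussian prior, a device familiar from online
prediction~\cite{KN}.

If the same strategy is run with the prior $\cN(0,5\rmI)$, its output has the
probability density
\[
  g(w)=\int(2\pi)^{-r/2}e^{-\|w-U(w)^Tx\|^2/2}\ \cN(0,5\rmI)(\rmd x).
\]
This is the density of $\cN(0,\rmI+5U(w)^TU(w))$ evaluated at $w$. Under the true
prior, $H(W)\le-\bE\log g(W)$ and $H(W\mid X)=\frac r2\log(2\pi e)$. Therefore
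\[
  2\,\cI\le L(5)+\bE\big(W^T(\rmI+5U^TU)^{-1}W\big)-r .
\]
The quadratic form satisfies
\begin{align*}
  W^T(\rmI+5U^TU)^{-1}W
  &=\min_x\Big(\|W-U^Tx\|^2+\tfrac15\|x\|^2\Big)\\
  &\le\|W-U^Tm_r\|^2+\tfrac15\|m_r\|^2 .
\end{align*}
Since $U$ is a function of $W$, conditioning on $W$ gives
$r=\bE\|W-U^TX\|^2=\bE\|W-U^Tm_r\|^2+p$. We obtain
\[
  10\,\cI\le5L(5)-5p+\bE\|m_r\|^2 ,
\]
and Proposition~\ref{prop:budget} turns this into
\begin{equation}\label{eq:eight}
  8\,\cI\le5L(5)-p-\bE\,\Dld(C_r,\rmI).
\end{equation}
Next, the definition of $\Dld$ gives the identity
\begin{equation}\label{eq:ident}
  p+\bE\,\Dld(C_r,\rmI)=L(1)+\bE\,\Dld\big(C_r,(\rmI+T_r)^{-1}\big).
\end{equation}
The last term is nonnegative, so~\eqref{eq:eight} implies
$8\,\cI\le5L(5)-L(1)$.

The function $s\mapsto L(e^s)$ is convex, and
$\log5=\frac15\log1+\frac45\log K$. Hence $5L(5)\le L(1)+4L(K)$, which
proves~\eqref{eq:upper}. By Proposition~\ref{prop:budget}, the left-hand side
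of~\eqref{eq:ident} is at most $2\,\cI+5p\le2\,\cI+5r$, which
proves~\eqref{eq:cov}.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

After a rotation, $C_Z$ is diagonal with entries $\sigma_1\ge\sigma_2\ge\cdots$.
We discard the coordinates with $\sigma_k=0$. Write
$Z_{<k}=(Z_1,\dots,Z_{k-1})$, and define $a_k$ by
\[
  \exp\big(2H(Z_k\mid Z_{<k})\big)=2\pi e\,\kappa\sigma_ke^{a_k}.
\]
The marginals of $Z$ are log-concave, so~\eqref{eq:slicing} gives
$a_1+\dots+a_k\ge0$ for every $k$. By the chain rule,
\[
  \cI(Z+G,Z)\ge\sum_k\cI(Z_k+G_k,Z_k\mid Z_{<k})
  =\sum_k\big(H(Z_k+G_k\mid Z_{<k})-H(G_k)\big).
\]
We apply the scalar entropy power inequality conditionally on $Z_{<k}$, and then
Jensen's inequality for the convex function $s\mapsto\log(1+e^s)$. Since
$e^{2H(G_k)}\le2\pi e$, this yields
\begin{align*}
  2\,\cI(Z+G,Z)&\ge\sum_k\log(1+\kappa\sigma_ke^{a_k})\\
  &\ge\sum_k\log(1+\kappa\sigma_k)
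   +\sum_k\frac{\kappa\sigma_k}{1+\kappa\sigma_k}\,a_k ,
\end{align*}
where the second step uses the tangent at $a_k=0$. The weights in the last sum
are nonnegative and nonincreasing. Summation by parts shows that this sum is
nonnegative.

\section{Proof of Corollary~\ref{cor:weak}}\label{app:weak}

We may assume $\nu_1>0$. Let $\varepsilon=\sqrt{5\nu_1}<1$, $\eta=\varepsilon/5$
and $\tau=\sum_{i\le r}\nu_i$. Then $\nu_1=\varepsilon\eta$,
$T_k\preceq\nu_1\rmI$ and $\tr T_r\le\tau$. For any strategy, with
$\cI=\cI(W,X)$, Proposition~\ref{prop:budget} gives
\begin{equation}\label{eq:ten}
  \bE\|m_r\|^2+\bE\,\Dld(C_r,\rmI)\le10\,\cI .
\end{equation}
The information gained at step $k$ is at most $\frac12\bE(u_k^TC_{k-1}u_k)$. The
increments $\delta_j=m_j-m_{j-1}$ are martingale differences, so
\[
  2\,\cI\le\sum_k\bE\Big(u_k^TC_ru_k+\sum_{j\ge k}(u_k^T\delta_j)^2\Big)
  =p+\sum_j\bE(\delta_j^TT_j\delta_j)\le p+\eta\,\bE\|m_r\|^2 .
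\]
The inequality $\Dld(C_r,(\rmI-T_r/\eta)^{-1})\ge0$ can be written as the first
step of
\[
  \tr(T_rC_r)-\eta\,\Dld(C_r,\rmI)\le-\eta\log\det(\rmI-T_r/\eta)
  \le\frac\tau{1-\varepsilon}.
\]
With~\eqref{eq:ten}, these bounds give
$2\,\cI\le\tau/(1-\varepsilon)+2\varepsilon\,\cI$. Hence
$2\,\Iseq\le\tau/(1-\varepsilon)^2$.

For the eigenvectors, $T_r$ is deterministic with trace $\tau$. Using
Proposition~\ref{prop:budget} and~\eqref{eq:ten},
\[
  2\,\Ieig\ge p=\tau-\bE(m_r^TT_rm_r)\ge\tau-2\varepsilon^2\,\Ieig .
\]
Thus $2\,\Ieig\ge\tau/(1+\varepsilon^2)$. The result follows from
$(1-\varepsilon)^2/(1+\varepsilon^2)\ge1-2\varepsilon$.

\section{Proof of Theorem~\ref{th:loss}}\label{app:loss}

In the eigenvector coordinates,
$\Delta(W_j^\star)=H(Y_{>j}\mid Y_{\le j})-H(E_{>j})$. Dropping the conditioning
and using the Gaussian bound on the entropy gives the upper estimate.

For the lower estimate, let $F=V_\perp^TB$. Given $W$, the parameter is
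log-concave with covariance $C_r$. By Proposition~\ref{prop:posterior}, the
remaining observations $V_\perp^TY$ equal $FX$ plus an independent standard
Gaussian noise. Proposition~\ref{prop:lower} therefore gives
\begin{equation}\label{eq:rest}
  2\Delta(W)\ge\bE\log\det(\rmI+\kappa FC_rF^T).
\end{equation}

Let $S=(\rmI+T_r)^{-1}$, and let $N$ be the number of eigenvalues of
$S^{-1/2}C_rS^{-1/2}$ that are smaller than $\beta$. Each of them contributes at
least $\beta-1-\log\beta$ to $\Dld(C_r,S)$. By Proposition~\ref{prop:upper},
\[
  \bE\,\Dld(C_r,S)\le L(K)-L(1)+5r\le(5+\log K)\,r\le7.1\,r .
\]
Hence $r+\bE N\le j$.

By the definition of $N$, adding to $C_r$ a positive semidefinite matrix of rank
$N$ makes it at least $\beta S$. Moreover,
\[
  \rmI+FSF^T=\big(V_\perp^T(\rmI+BB^T)^{-1}V_\perp\big)^{-1},
\]
because both sides are the conditional covariance of $V_\perp^TY$ given $V^TY$ in
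the Gaussian model with $V$ held fixed. By interlacing, the $i$-th largest
eigenvalue of $FSF^T$ is at least $\nu_{r+i}$. By Weyl's inequality, the $i$-th
largest eigenvalue of $FC_rF^T$ is then at least $\beta\nu_{r+N+i}$.

Set $\psi(l)=\sum_{i>l}\log(1+\kappa\beta\nu_i)$. Its piecewise linear
interpolation is convex and nonincreasing. From~\eqref{eq:rest} and Jensen's
inequality,
\[
  2\Delta(W)\ge\bE\,\psi(r+N)\ge\psi(j).
\]
For the last statement, take $\beta=e^{-2}$, for which $j=8r$ is admissible, and
use $\log(1+\kappa\beta\nu)\ge\kappa\beta\log(1+\nu)$.

\section{Proof of Theorem~\ref{th:noise}}\label{app:noise}

The lower bound follows from Proposition~\ref{prop:lower}, as in
Theorem~\ref{th:main}. For the upper bound, let $Z\in\bR^n$ have a log-concave
density and covariance $C_Z$. Let $W$ and $V$ be produced by an orthonormal
strategy applied directly to $Z$. We claim that
\begin{equation}\label{eq:noiseless}
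  -5r\le2H(W)-\bE\log\det(2\pi e\,V^TC_ZV)\le r\log K .
\end{equation}

By Fubini's theorem, applied one step at a time, the density of $W$ at $w$ is
$f_{V^TZ}(w)$ with $V=V(w)$ held fixed. The middle term of~\eqref{eq:noiseless}
is therefore the expectation of
\[
  -\log\big(f_{V^TZ}(V^TZ)^2\det(2\pi e\,V^TC_ZV)\big).
\]
This expression depends on $V$ only through its range, and it is invariant under
affine changes of coordinates. After such a change and a new orthonormalization,
we may assume that $Z$ is centered and $C_Z=\rmI$.

For $s\ge1$, let $W^s$ be the output of the strategy on $Z+G/\sqrt s$, where $G$
is an independent standard Gaussian vector. We apply
Proposition~\ref{prop:upper} with parameter $Z$ and $B=\sqrt s\,\rmI$. In this
model $L(c)=r\log(1+cs)$ and
$2\,\cI(W^s,Z)=2H(W^s)+r\log s-r\log(2\pi e)$. Since the left-hand side
of~\eqref{eq:cov} is nonnegative, we get
\[
  -5r\le2H(W^s)-r\log(2\pi e)\le r\log(K+1/s).
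\]
As $s\to\infty$, $Z+G/\sqrt s$ converges to $Z$ in total variation, and hence
$W^s$ converges to $W$ in total variation. The second moments of $W^s$ are at
most $2n$. Their densities are bounded by a constant depending only on $r$, by
the formula above and because log-concave densities on $\bR^r$ with identity
covariance are uniformly bounded. These three properties imply
$H(W^s)\to H(W)$~\cite{GH}, which proves~\eqref{eq:noiseless}.

We return to the model, with $C_E=\rmI$. The vector $Y$ is log-concave,
so~\eqref{eq:noiseless} and interlacing give
\[
  2H(W)\le r\log(2\pi e)+2\Lambda_r(1)+r\log K .
\]
Given $X=x$, the variables $W_k-v_k^TBx$ are the output of an orthonormal
strategy applied to $E$. Each shift depends only on the past, so it does not
change the entropy. Thus~\eqref{eq:noiseless} gives
$2H(W\mid X)\ge r\log(2\pi e)-5r$. Subtracting the two bounds concludes the
proof.

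\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

Under~\eqref{eq:ex1}, the variable $t$ has a density proportional to
$(1-t^2)^{d/2}$ and variance $1/(d+3)$. Given $t$, the vectors $x$ and $x'$ are
independent, with laws $\cN(0,(1+t)\rmI)$ and $\cN(0,(1-t)\rmI)$. Hence
$C_X=\rmI$ and all $\nu_i$ equal $\nu$.

Take $b=1$, and let $X_0=\sqrt{d+3}\,t$. The strategy first reads
$W_1=\sqrt\nu X_0+E_0$. It then reads the $d$ observations of $x$ if $W_1>0$, and
those of $x'$ otherwise. Let $\sigma$ be the sign of $W_1$. Conditioning reduces
the entropy, so
\begin{align*}
  H(W)&\ge H(\sqrt\nu X_0)+H(W_2,\dots,W_{d+1}\mid W_1,t)\\
  &\ge\frac12\log(2\pi e\kappa\nu)
   +\frac d2\,\bE\log\big(2\pi e\,\nu(1+\sigma t)\big).
\end{align*}
As $\nu\to\infty$, we have $\sigma t\to|t|$ almost surely, and
$|\log(1+\sigma t)|$ is dominated by the integrable variable $-\log(1-|t|)$.
Therefore
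\[
  \liminf_{\nu\to\infty}\big(\cI(W,X)-\Lambda_{d+1}(1)\big)
  \ge\frac12\log\kappa+\frac d2\,\bE\log(1+|t|).
\]
As $d\to\infty$, $X_0$ converges in law to $\cN(0,1)$. Since
$\log(1+|t|)\ge|t|\log2$, the right-hand side tends to infinity. We can thus fix
$d$ and $\nu$ such that $\cI(W,X)\ge\Lambda_{d+1}(1)+1$. Running the strategy on
each of the $b$ copies proves the first statement.

Under~\eqref{eq:ex2}, $\nu_1=(d^2-1)/3$ and the other eigenvalues equal $1/d$.
This gives the bound on $\Lambda_r(1)$. The strategy reads $W_1=2J+E_0$, rounds
$W_1/2$ to the nearest index in $\{1,\dots,d\}$, and reads the corresponding
block. The index equals $J$ whenever $|E_0|<1$, an event of probability greater
than $2/3$. Since $g$ is independent of $(J,W_1)$,
\[
  \cI(W,X)\ge\cI(W,g\mid J,W_1)\ge\frac23\cdot\frac d2\log2 .
\]

\end{document}
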